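# Depth uniform samplewise backpropagation for neural networks driven by fractional Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how depth affects the training of fractional stochastic neural networks with trainable, state dependent diffusion. The convergence theorem of Han and Xu assumes smoothness of the objective and a moment bound for the adjoint. Its error bound contains a factor proportional to the depth $N$, and its constants depend on $N$ in an unspecified way. We prove both assumed estimates, with explicit dependence on $N$, for every Hurst exponent $H\in(0,1)$. We then construct an unbiased gradient from one forward and one backward sweep. With this gradient, $K$ steps of projected stochastic gradient descent on a strongly convex objective have mean square error $C/K$, with $C$ independent of $N$. This holds under variance preserving scaling when $H\le1/2$, and for unscaled fractional increments when $H>1/2$. No method that sees only the usual pathwise gradients achieves this rate. Under variance preserving scaling with $H>1/2$, the best constant over all methods is $\exp(\Theta(N^{2H-1}))$. We also obtain a depth uniform rate without convexity.

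## 1. Introduction

A residual network can be viewed as a dynamical system indexed by its layers (Chen et al., 2018). Adding noise to each layer gives a model that quantifies its own uncertainty (Kong et al., 2020), and fractional noise adds memory (Hayashi & Nakagawa, 2022). We consider the fractional stochastic neural network

$$X_{n+1}=X_n+h\,b(n,X_n,u_n)+\sigma(n,X_n,u_n)\,w_n,\qquad w_n=\varepsilon\xi_n,\quad 0\le n<N.\tag{1}$$

Here $h=T/N$, $\xi$ is fractional Gaussian noise with unit variance and Hurst exponent $H$, and $\varepsilon>0$. The variance preserving choice $\varepsilon=\sqrt h$ is the model of Han and Xu (2026). For $\varepsilon=h^H$, the $w_n$ are the increments of fractional Brownian motion (fBm).

The existing error bounds for samplewise stochastic gradient descent (SGD) deteriorate with depth. For Brownian noise and a strongly convex objective, Archibald et al. (2024) obtain mean square error $O(N/K+1/N)$, where the second term comes from time discretisation. Sheng et al. (2025) improve that term to $1/N^2$. Sun and Bao (2025) reach $O(1/K+1/N^2)$ by using $N$ trajectories in each iteration. For the finite network (1) with general $H$ and $\varepsilon=\sqrt h$, Han and Xu (2026, Theorem 5.8) prove

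$$\mathbb E\|u^K-u^*\|^2\le\frac{1+V_H(N)}{K}\Big(C_0+\frac{C_1}{h}\Big),\qquad 0\le V_H(N)<1.\tag{2}$$

They assume a Lipschitz gradient and a moment bound for the pathwise adjoint (their Assumption 5.2), and they allow $C_0,C_1$ to depend on $N$. They remove the explicit factor $1/h$ by taking batches of order $N$ or by restricting the architecture.

There are two obstacles to a depth uniform theory. First, for $H\ne1/2$ the adjoint is a product of correlated random matrices, to which the usual martingale estimates do not apply. Jacobian moments are known for Gaussian rough differential equations (Cass et al., 2013) and for Euler schemes driven by fBm (Hu et al., 2016; León et al., 2023). Those results concern fixed vector fields, whereas the fields in (1) may change arbitrarily from layer to layer. Second, the pathwise gradient contains the large factor $w_n/h$. Gaussian integration by parts removes this factor, but it couples every pair of layers and so produces $N^2$ terms.

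Our contribution is partly analytic and partly algorithmic. The relevant parameter is

$$\Lambda:=\varepsilon^2N^{2\bar H},\qquad \bar H:=\max\{H,1/2\}.\tag{3}$$

On the analytic side, we bound the adjoint moments and the Hessian of the objective by $e^{C(1+\Lambda)}$. This proves Assumption 5.2 of Han and Xu from their regularity hypotheses. On the algorithmic side, we replace the fractional covariance by one randomly chosen geometric kernel. All $N^2$ terms are then summed, without bias, by two recursions of length $N$. The resulting method satisfies

$$\mathbb E\|u^K-u^*\|^2\le\frac{e^{C(1+\Lambda)}}{\mu^2K},\tag{4}$$

where $\mu$ is the strong convexity constant and $C$ does not depend on $N$, $\varepsilon$ or the initial point. For $\varepsilon=h^{\bar H}$ we have $\Lambda=T^{2\bar H}$, so the depth disappears from (4). We also prove that the change of gradient is necessary, and that no method avoids exponential dependence on $\Lambda$.

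The proofs draw on several known ideas. Lemma 2.3 combines the telescoping of McLeish (1975) with a dyadic argument in the spirit of stochastic sewing (Lê, 2020). Lemma 3.2 uses the polar coordinates of Khasminskii (1967). Like Cass et al. (2013), it controls a Jacobian through Gaussian shifts, here by the formula of Boué and Dupuis (1998). Second order adjoints in stochastic control go back to Peng (1990). Integration by parts underlies the covariance gradients of Rezende et al. (2014) and the Malliavin terms of Han et al. (2013), and exponential mixtures for fBm appear in Carmona and Coutin (1998). In related settings, Benning et al. (2026) obtain depth limits at the scale $N^{-H}$ for correlated initialisations with $H>1/2$. Javeed and Milz (2026) find a sampling penalty in $1/h$ for value functions of Brownian control problems.

Section 2 contains the estimates for fractional noise. Section 3 states the model and bounds its variations, and Section 4 constructs the gradient. Section 5 proves the convergence theorem, Section 6 proves the lower bounds, and Section 7 concludes.

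Throughout, $T>0$ is fixed and $N\ge2$. Constants $c,C>0$ depend only on $H$, $T$, the dimensions, the coefficient bound $L$ and any moment order in use. We write $C_\Lambda$ for any quantity of the form $e^{C(1+\Lambda)}$. Euclidean norms are denoted by $|\cdot|$, the norm of $L^q(\Omega)$ by $\|\cdot\|_q$, and matrix transposition by a star. Subscripts $x,u$ denote partial derivatives, and $\partial_j:=\partial/\partial w_j$.

## 2. Preliminaries

This section records the properties of fractional noise that we need. It then bounds sums driven by that noise, with no regularity assumed in the layer index.

### 2.1. Discrete Fractional Brownian Increments

The vector $\xi=(\xi_0,\dots,\xi_{N-1})$ is centred Gaussian with positive definite covariance $\Sigma=[\rho(n-j)]$, where

$$\rho(k)=\tfrac12\big(|k+1|^{2H}+|k-1|^{2H}-2|k|^{2H}\big).$$

Write $\Sigma=\beta\beta^*$ with $\beta$ lower triangular. We realise $\xi=\beta\eta$, where $\eta_n=W_{n+1}-W_n$ for a Brownian motion $W$ with augmented filtration $(\mathcal F_t)$. Put $\mathbb E_m=\mathbb E[\,\cdot\mid\mathcal F_m]$. Then $\xi_n$ is $\mathcal F_{n+1}$-measurable and $\mathbb E_m\xi_n=\mathbb E[\xi_n\mid\xi_0,\dots,\xi_{m-1}]$.

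**Lemma 2.1 (Covariance and prediction).** *Let $m_H(t)=\frac{H(2H-1)}{\Gamma(2-2H)}(1-e^{-t})^2t^{-1-2H}$ and $\kappa_N=\sum_{k=1}^{N-1}\rho(k)$. For $k\ge1$ and $0\le m\le n<N$,*

$$\rho(k)=H(2H-1)\int_{-1}^1(1-|s|)(k+s)^{2H-2}\,ds=\int_0^\infty e^{-(k-1)t}m_H(t)\,dt,\tag{5}$$

$$\sum_{j=0}^{N-1}|\rho(n-j)|\le1+2|\kappa_N|\le2N^{2\bar H-1},\tag{6}$$

$$\|\mathbb E_m\xi_n\|_2\le C(n-m+1)^{H-1},\qquad(\Sigma^{-1})_{nn}\le C.\tag{7}$$

*Proof.* The first equality in (5) is Taylor's formula for real $k>1$, and it extends to $k=1$ by monotone convergence. For the second, insert

$$x^{2H-2}=\frac1{\Gamma(2-2H)}\int_0^\infty e^{-tx}t^{1-2H}dt,\qquad\int_{-1}^1(1-|s|)e^{-ts}ds=\frac{e^t(1-e^{-t})^2}{t^2}.$$

In particular, all $\rho(k)$ with $k\ge1$ have the same sign. Telescoping gives $2\kappa_N=N^{2H}-(N-1)^{2H}-1$, and (6) follows.

The prediction bound is trivial when $m=n$ or $H=1/2$. Otherwise, use the representation of Mandelbrot and Van Ness (1968): the sequence $\xi$ has the law of

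$$c\int_{\mathbb R}\big[(n+1-t)_+^{H-1/2}-(n-t)_+^{H-1/2}\big]\,dW'_t,\qquad 0\le n<N,$$

for a two-sided Brownian motion $W'$. Conditioning on all increments of $W'$ before time $m$ gives

$$\|\mathbb E_m\xi_n\|_2^2\le c^2\int_{n-m}^\infty\big((x+1)^{H-1/2}-x^{H-1/2}\big)^2dx\le C(n-m)^{2H-2}.$$

Finally, the spectral density of $\xi$ is $f(t)=c(1-\cos t)\sum_{j\in\mathbb Z}|t+2\pi j|^{-1-2H}$ (Beran, 1994). Thus $f(t)\ge c|t|^{1-2H}$ on $[-\pi,\pi]$, and $1/f$ is integrable there. For $x\in\mathbb R^N$ put $\hat x(t)=\sum_jx_je^{ijt}$. By Cauchy–Schwarz,

$$x_n^2\le C\int|\hat x|^2f\int f^{-1}\le Cx^*\Sigma x.$$

Since $(\Sigma^{-1})_{nn}=\sup_{x\ne0}x_n^2/(x^*\Sigma x)$, this completes the proof. ∎

### 2.2. Integration by Parts and Adapted Shifts

If $F:\mathbb R^N\to\mathbb R$ is locally Lipschitz and its gradient grows at most polynomially, Gaussian integration by parts gives

$$\mathbb E[w_nF(w)]=\varepsilon^2\sum_{j=0}^{N-1}\rho(n-j)\,\mathbb E[\partial_jF(w)].\tag{8}$$

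We also use the theorem of Boué and Dupuis (1998): for every bounded Borel function $f$ on $C([0,N])$,

$$\log\mathbb Ee^{f(W)}=\sup_\phi\mathbb E\Big[f\Big(W+\int_0^\cdot\phi_t\,dt\Big)-\frac12\int_0^N\phi_t^2\,dt\Big].$$

The supremum is over progressively measurable $\phi$ with $\mathbb E\int_0^N\phi_t^2dt<\infty$. Call a square integrable random vector $\theta\in\mathbb R^N$ an *adapted shift* if each $\theta_n$ is $\mathcal F_{n+1}$-measurable.

**Lemma 2.2 (Exponential moments from shifts).** *Let $F:\mathbb R^N\to[0,\infty)$ be Borel and let $A_0,A_1\ge0$. Suppose that $\mathbb EF(w+\theta)\le A_0+A_1(N\mathbb E|\theta|^2)^{1/2}$ for every adapted shift $\theta$. Then $\log\mathbb Ee^{F(w)}\le A_0+A_1^2\Lambda$.*

*Proof.* A drift $\phi$ changes $w$ by the adapted shift $\theta=\varepsilon\beta a$, where $a_n=\int_n^{n+1}\phi_tdt$. By (6), the largest eigenvalue of $\Sigma$ is at most $2N^{2\bar H-1}$. Hence $N|\theta|^2\le2\Lambda\int_0^N\phi_t^2dt$. For each $M>0$, the variational formula now gives

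$$\log\mathbb Ee^{\min\{F(w),M\}}\le\sup_{x\ge0}\big(A_0+A_1\sqrt{2\Lambda}\,x-x^2/2\big)=A_0+A_1^2\Lambda.$$

Let $M\to\infty$. ∎

### 2.3. Sums with Layer Dependent Coefficients

**Lemma 2.3 (First moment estimate).** *Let $\mathcal Z\subset\mathbb R^D$, and let the deterministic maps $V_n:\mathcal Z\to\mathbb R^D$ be bounded by $k_n$ and $k_n$-Lipschitz. Let $(Z_n)$ be an adapted $\mathcal Z$-valued process with*

$$Z_{n+1}=Z_n+V_n(Z_n)w_n+r_n,$$

*where each $r_n$ is integrable. Put $\nu=\frac\Lambda N\sum_nk_n^2$ and $R=\sum_n\mathbb E|r_n|$. Then, with $C$ depending only on $H$,*

$$\max_{t\le N}\mathbb E\Big|\sum_{n<t}V_n(Z_n)w_n\Big|\le C\big(\sqrt\nu+\sqrt{\nu(\nu+R)}\big).\tag{9}$$

*Proof.* If $H=1/2$, the sum is a martingale with $L^2$ norm at most $\sqrt\nu$. Assume that $H\ne1/2$.

For an integer interval $I=[s,t)$, let $\nu(I)$ and $R(I)$ be the corresponding sums over $n\in I$. Set

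$$\omega(I)=\nu(I)+R(I),\qquad|k|_I^2=\sum_{n\in I}k_n^2,\qquad\mathcal D(I)=\mathbb E\min\{1,|Z_t-Z_s|^2\}.$$

We prove by induction on the length of $I$ that

$$\mathcal D(I)\le K_0\,\omega(I),\tag{10}$$

where $K_0$ is chosen below. This is trivial for empty intervals. Fix a nonempty $I$ and assume (10) for all shorter intervals.

*Step 1: decomposition.* Let $i_0\ge0$ be the least integer with $2^{i_0}\ge t-s$. For $n\in I$ and $0\le i\le i_0$, define

$$m_{-1}(n)=n+1,\qquad m_i(n)=\max\{s,n+1-2^i\},\qquad w_n^i=\mathbb E_{m_{i-1}(n)}w_n-\mathbb E_{m_i(n)}w_n.$$

Then $w_n=\mathbb E_sw_n+\sum_{i=0}^{i_0}w_n^i$, and $\|w_n^0\|_2\le\varepsilon$. For $i\ge1$, either $m_{i-1}(n)=s$ and $w_n^i=0$, or $m_{i-1}(n)=n+1-2^{i-1}$ and (7) applies. Using also $2^{i_0}\le2N$, we obtain

$$\|w_n^i\|_2\le C\varepsilon2^{i(H-1)},\qquad\varepsilon|k|_I\sum_{i=0}^{i_0}2^{i(H-1/2)}\le C\sqrt{\nu(I)}.\tag{11}$$

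Write $\sum_{n\in I}V_n(Z_n)w_n=S'+S''$, where

$$S'=\sum_{n\in I}V_n(Z_n)\mathbb E_sw_n+\sum_{i=0}^{i_0}\sum_{n\in I}V_n(Z_{m_i(n)})w_n^i,$$

$$S''=\sum_{i=0}^{i_0}\sum_{n\in I}\big(V_n(Z_n)-V_n(Z_{m_i(n)})\big)w_n^i.$$

*Step 2: the term $S'$.* By (7) and Cauchy–Schwarz, the first sum in $S'$ has $L^2$ norm at most

$$C\varepsilon|k|_I\Big(\sum_{j=1}^Nj^{2H-2}\Big)^{1/2}\le C\sqrt{\nu(I)}.$$

For fixed $i$, the variable $V_n(Z_{m_i(n)})w_n^i$ is $\mathcal F_{n+1}$-measurable and has mean zero given $\mathcal F_{m_i(n)}$. Two such variables are therefore orthogonal if their indices differ by at least $2^i$. Splitting $I$ into residue classes modulo $2^i$ shows that their sum has $L^2$ norm at most $C2^{i/2}\varepsilon2^{i(H-1)}|k|_I$. By (11), $\|S'\|_2\le C_1\sqrt{\nu(I)}$.

*Step 3: the term $S''$.* We have $|V_n(z)-V_n(z')|\le2k_n\min\{1,|z-z'|\}$. The intervals $[m_i(n),n)$ are contained in $I$ and are shorter than $I$. For fixed $i$, each point lies in at most $2^i$ of them. Since $\omega$ is additive, the induction hypothesis gives

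$$\sum_{n\in I}\mathcal D\big([m_i(n),n)\big)\le2^iK_0\,\omega(I).$$

Applying Cauchy–Schwarz in $\Omega$ and then in $n$, we get

$$\mathbb E|S''|\le C\sum_{i=0}^{i_0}\varepsilon2^{i(H-1)}|k|_I\sqrt{2^iK_0\omega(I)}\le C_1\sqrt{K_0\nu(I)\omega(I)}.$$

The constant $C_1$ in Steps 2 and 3 depends only on $H$, and in particular not on $K_0$.

*Step 4: closing the induction.* For $x,y\ge0$ we have $\min\{1,(x+y)^2\}\le2x^2+2y$. Since $Z_t-Z_s=S'+S''+\sum_{n\in I}r_n$,

$$\mathcal D(I)\le2\|S'\|_2^2+2\mathbb E|S''|+2R(I)\le\big(2C_1^2+2C_1\sqrt{K_0}+2\big)\omega(I).$$

Choose $K_0$ so large that the bracket is at most $K_0$. This proves (10). The bounds of Steps 2 and 3 therefore hold on every interval, and they imply (9). ∎

## 3. Fractional Stochastic Neural Network

We now state the hypotheses, bound the first and second variations of the forward pass, and define the training problem.

### 3.1. Forward Dynamics

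The state in (1) lies in $\mathbb R^d$, and the parameters $u_n\in\mathbb R^{d'}$ are deterministic. A data sample $\Gamma$, independent of $W$, determines the input $X_0=x_0(\Gamma)$ and the terminal loss $\Phi(\cdot)=\Phi(\cdot,\Gamma)$. We take $x_0(\Gamma)$ and $\Phi(0,\Gamma)$ to be integrable. The running cost is $\ell(n,x,u)$.

**Assumption 3.1 (Regularity).** The functions $b,\sigma,\ell,\Phi$ are $C^2$ in $(x,u)$. Uniformly in $n$ and $\Gamma$, their derivatives of orders one and two are bounded by $L$ and are $L$-Lipschitz. Moreover, $|\sigma|\le L$.

This follows from Assumptions 3.2 and 3.3 of Han and Xu (2026), and it is in force from now on. All moment estimates are proved conditionally on $\Gamma$ and are uniform in $\Gamma$ and $u$. An argument $(n)$ stands for $(n,X_n,u_n)$. The Jacobian of layer $n$ is

$$M_n=I+h\,b_x(n)+w_n\sigma_x(n).$$

**Lemma 3.2 (Linear recursions along the network).** *Let $A\ge1$, and let $k_n\ge1$ satisfy $\sum_nk_n^2\le4N$. Let $B_n:\mathbb R^d\to\mathbb R^{D\times D}$ be bounded by $Ak_n$ and $Ak_n$-Lipschitz. Let $\Xi_n\in\mathbb R^D$ be Borel functions of $(w_0,\dots,w_{n-1})$ with $|\Xi_0|\le A$. Suppose that, for every value of $w$, we have $|\Xi_n|\ge1$ and*

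$$|\Xi_{n+1}-\Xi_n-w_nB_n(X_n)\Xi_n|\le Ak_n^2(h+w_n^2)|\Xi_n|.\tag{12}$$

*Then, for $q\ge1$ and $n\le N$,*

$$\log\mathbb E|\Xi_n|^q\le Cq(1+\Lambda)+Cq^2\Lambda,$$

*where $C$ may depend on $A$ and $D$ but not on $q$.*

*Proof. Step 1: polar coordinates.* Put $e_n=\Xi_n/|\Xi_n|$, $\pi_ey=y-\langle e,y\rangle e$ and $\psi(z)=\min\{z,z^2\}$. Write $B_n$ for $B_n(X_n)$. We claim that, for every $w$,

$$\begin{aligned}|e_{n+1}-e_n-w_n\pi_{e_n}B_ne_n|&\le C\big(hk_n^2+\psi(k_n|w_n|)\big),\\ \log|\Xi_{n+1}|-\log|\Xi_n|-w_n\langle e_n,B_ne_n\rangle&\le C\big(hk_n^2+\psi(k_n|w_n|)\big).\end{aligned}\tag{13}$$

Let $y=(\Xi_{n+1}-\Xi_n)/|\Xi_n|$ and $z=k_n|w_n|$, and note that $hk_n^2\le4T$. If $z\le1$, then (12) bounds both $|y-w_nB_ne_n|$ and $|y|^2$ by $C(hk_n^2+z^2)$. In this case (13) follows from the inequalities

$$\Big|\frac{e+y}{|e+y|}-e-\pi_ey\Big|\le C|y|^2,\qquad\log|e+y|\le\langle e,y\rangle+\tfrac12|y|^2,$$

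which hold for $|e|=1$ and $y\ne-e$. If $z>1$, the left sides of (13) are at most $2+Az$ and $\log(1+Cz^2)+Az$, respectively. Both are at most $Cz$, which proves the claim.

*Step 2: shifted dynamics.* Fix an adapted shift $\theta$. For the rest of the proof, evaluate $X_n,\Xi_n,e_n$ at $w+\theta$. These processes remain adapted, and $w$ still denotes the unshifted noise. Let $\bar X$ be the solution of (1) with zero noise, and define

$$Z_n=(X_n-\bar X_n,\ e_n,\ \zeta_n),\qquad\zeta_n=\sum_{j<n}w_j\langle e_j,B_j(X_j)e_j\rangle.$$

On $\mathbb R^d\times\{|e|=1\}\times\mathbb R$, the map

$$V_n(x,e,\zeta)=\big(\sigma(n,\bar X_n+x,u_n),\ \pi_eB_n(\bar X_n+x)e,\ \langle e,B_n(\bar X_n+x)e\rangle\big)$$

is bounded by $Ck_n$ and is $Ck_n$-Lipschitz. Separating the cases $|\theta_n|\le|w_n|$ and $|\theta_n|>|w_n|$ gives

$$\psi(k_n|w_n+\theta_n|)\le4k_n^2w_n^2+2k_n|\theta_n|.$$

Set $s_n=k_n^2(h+w_n^2)+k_n|\theta_n|$. By (1) and (13), $Z_{n+1}=Z_n+V_n(Z_n)w_n+r_n$, and

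$$|r_n|\le hL|X_n-\bar X_n|+Cs_n,\qquad\log|\Xi_n|\le\log A+\zeta_n+C\sum_js_j.$$

The $r_n$ are integrable, since $|X_n-\bar X_n|\le C\sum_j|w_j+\theta_j|$. Moreover,

$$\bar s:=\sum_n\mathbb Es_n\le4T+4\Lambda+2(N\mathbb E|\theta|^2)^{1/2}.$$

*Step 3: absorption.* Let $\mathcal M<\infty$ be the left side of (9) for this process. The first component of $Z$ satisfies

$$\mathbb E|X_n-\bar X_n|\le\mathcal M+C\bar s+hL\sum_{j<n}\mathbb E|X_j-\bar X_j|.$$

Grönwall's inequality bounds this by $C(\mathcal M+\bar s)$, so $R\le C(\mathcal M+\bar s)$. Since $\nu\le C\Lambda$, Lemma 2.3 and Young's inequality give

$$\mathcal M\le C\sqrt\Lambda+C\sqrt{\Lambda(\Lambda+\mathcal M+\bar s)}\le\tfrac12\mathcal M+C(1+\Lambda+\bar s).$$

As $\mathbb E|\zeta_n|\le\mathcal M$, we conclude that

$$\mathbb E\log|\Xi_n(w+\theta)|\le C(1+\Lambda)+C(N\mathbb E|\theta|^2)^{1/2}.$$

Now apply Lemma 2.2 to $F=q\log|\Xi_n|$. ∎

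Fix $0\le m\le N$, a deterministic vector $y$ with $|y|\le1$, and a deterministic sequence $v$ with $\sum_n|v_n|^2\le N$. Starting from $Y_m=y$ and $Q_m=0$, define

$$\begin{aligned}Y_{n+1}&=M_nY_n+\big(hb_u(n)+w_n\sigma_u(n)\big)v_n,\\ Q_{n+1}&=M_nQ_n+h\,b''(n)[(Y_n,v_n)^{\otimes2}]+w_n\big(\sigma_{xx}(n)[Y_n,Y_n]+2\sigma_{xu}(n)[Y_n,v_n]\big).\end{aligned}\tag{14}$$

A double prime denotes the full second derivative in $(x,u)$. Thus $Y$ is the first variation of the state when $X_m$ moves in direction $y$ and $(u_n)_{n\ge m}$ moves in direction $v$. The process $Q$ is the second variation with the forcing term $w_n\sigma_{uu}(n)[v_n,v_n]$ omitted. That term is treated separately in Lemma 5.3.

**Lemma 3.3 (Moments of the variations).** *For every $q\ge1$, $\max_{m\le n\le N}(\|Y_n\|_q+\|Q_n\|_q)\le C_\Lambda$.*

*Proof.* Take $k_n=1+|v_n|$, so that $\sum_nk_n^2\le4N$, and let $\Xi_n=(1,Y_n,Y_n\otimes Y_n,Q_n)$. For $n<m$ put $\Xi_n=\Xi_m$ and $B_n=0$.

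For $n\ge m$, write $Y_{n+1}=Y_n+w_na+ha'$, where $a=\sigma_xY_n+\sigma_uv_n$ and $a'=b_xY_n+b_uv_n$. The part of $\Xi_{n+1}-\Xi_n$ that is linear in $w_n$ and free of $h$ has coefficient

$$\big(0,\ a,\ a\otimes Y_n+Y_n\otimes a,\ \sigma_xQ_n+\sigma_{xx}[Y_n,Y_n]+2\sigma_{xu}[Y_n,v_n]\big).$$

This has the form $B_n(X_n)\Xi_n$. Each entry of $B_n$ is linear in the first and second derivatives of $\sigma$ and affine in $v_n$. Hence $B_n$ is bounded by $Ck_n$ and is $Ck_n$-Lipschitz.

Since $|a|+|a'|\le Ck_n(1+|Y_n|)$ and $h\le T$, the remaining terms are bounded by

$$Ck_n^2(h+w_n^2)(1+|Y_n|^2+|Q_n|)\le Ck_n^2(h+w_n^2)|\Xi_n|.$$

So (12) holds and Lemma 3.2 applies. ∎

### 3.2. Cost Functional and Training Problem

Equip $(\mathbb R^{d'})^N$ with the norm $\|u\|^2=h\sum_n|u_n|^2$. Gradients with respect to $u$ are taken in this norm. Let $\mathcal U\subset\mathbb R^{d'}$ be nonempty, closed and convex, and put $\mathcal U_{\rm det}=\mathcal U^N$. The training problem is to minimise over $\mathcal U_{\rm det}$ the function

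$$J(u)=\mathbb E\mathcal L(u),\qquad\mathcal L(u)=\Phi(X_N)+h\sum_{n=0}^{N-1}\ell(n,X_n,u_n).\tag{15}$$

At fixed depth, the first and second derivatives of $X_n$ and $\mathcal L$ in $(x_0,u,w)$ are bounded by a polynomial in $|w|$. The same is true of a network started at any later layer. Hence $J$ is $C^2$ and may be differentiated under the expectation, and all uses of (8) below are justified.

## 4. Adjoint Equations and Samplewise Algorithm

This section computes the derivatives of the adjoint with respect to the noise and uses them to build the new gradient.

### 4.1. First and Second Order Adjoints

Let $p_N=\Phi_x(X_N)$ and $P_N=\Phi_{xx}(X_N)$, and define backwards

$$\begin{aligned}p_n&=M_n^*p_{n+1}+h\ell_x(n),\\ P_n&=M_n^*P_{n+1}M_n+h\ell_{xx}(n)+\sum_{i=1}^dp_{n+1}^i\big(hb_{xx}^i(n)+w_n\sigma_{xx}^i(n)\big).\end{aligned}\tag{16}$$

By the chain rule, $p_n$ and $P_n$ are the gradient and Hessian at $X_n$ of the realised cost from layer $n$ onwards. The process $p$ is the pathwise adjoint of Han and Xu.

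**Lemma 4.1 (Moment closure).** *For $q\ge1$ and $0\le m\le n\le N$,*

$$\|M_{n-1}\cdots M_m\|_q+\|p_m\|_q+\|P_m\|_q\le C_\Lambda.$$

*Proof.* For the solution of (14), put

$$\mathcal S=\Phi_{xx}[Y_N,Y_N]+\langle\Phi_x,Q_N\rangle+h\sum_{n=m}^{N-1}\big(\ell''(n)[(Y_n,v_n)^{\otimes2}]+\langle\ell_x(n),Q_n\rangle\big).\tag{17}$$

Lemma 3.3 and the bound $h\sum_n|v_n|^2\le T$ give $\|\mathcal S\|_q\le C_\Lambda$. When $v=0$, we have

$$M_{n-1}\cdots M_my=Y_n,\qquad\langle p_m,y\rangle=\langle\Phi_x,Y_N\rangle+h\sum_{n=m}^{N-1}\langle\ell_x(n),Y_n\rangle,\qquad\langle P_my,y\rangle=\mathcal S.$$

Let $y$ range over the basis vectors and their normalised pairwise sums, and use the symmetry of $P_m$. ∎

### 4.2. Derivatives with Respect to the Noise

Put $z_j=M_j^*P_{j+1}\sigma(j)+\sigma_x(j)^*p_{j+1}$. Empty matrix products equal the identity.

**Lemma 4.2 (Noise derivatives).** *We have $\partial_jX_n=0$ for $j\ge n$, and*

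$$\begin{aligned}\partial_jX_n&=M_{n-1}\cdots M_{j+1}\sigma(j),&&j<n,\\ \partial_jp_{n+1}&=P_{n+1}\,\partial_jX_{n+1},&&j\le n,\\ \partial_jp_{n+1}&=M_{n+1}^*\cdots M_{j-1}^*z_j,&&j>n.\end{aligned}\tag{18}$$

*For every $q\ge1$, each of these variables has $L^q$ norm at most $C_\Lambda$.*

*Proof.* Differentiating (1) gives the formulas for $X$. For $j\le n$, the adjoint $p_{n+1}$ depends on $w_j$ only through $X_{n+1}$, which gives the second line.

Since $\partial_jM_j=\sigma_x(j)$ and $\partial_jp_{j+1}=P_{j+1}\sigma(j)$, equation (16) gives $\partial_jp_j=z_j$. For $i<j$, neither $M_i$ nor $\ell_x(i)$ depends on $w_j$, so $\partial_jp_i=M_i^*\partial_jp_{i+1}$. This proves the third line. The moment bounds follow from Lemma 4.1 and Hölder's inequality. ∎

### 4.3. Samplewise Gradient Estimator

Ordinary backpropagation computes $\widehat g=\nabla\mathcal L(u)$, namely

$$\widehat g_n=b_u(n)^*p_{n+1}+\ell_u(n)+\frac{w_n}hF_n,\qquad F_n:=\sigma_u(n)^*p_{n+1}.\tag{19}$$

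This is the estimator of Han and Xu (2026, Theorem 4.3), and $\mathbb E\widehat g=\nabla J(u)$. We replace its last term.

For $H\ne1/2$, draw $\tau>0$ independently of $(\Gamma,w)$ with density

$$\frac{m_H(t)}{\kappa_N}\sum_{k=1}^{N-1}e^{-(k-1)t}.$$

This is a probability density by (5). Set $\lambda=e^{-\tau}$ and $\alpha=\kappa_N/\sum_{k=1}^{N-1}\lambda^{k-1}$. For $H=1/2$, set $\alpha=0$ and $\lambda=1/2$. In both cases,

$$\mathbb E[\alpha\lambda^{k-1}]=\rho(k)\quad(k\ge1),\qquad|\alpha|\sum_{k=1}^{N-1}\lambda^{k-1}=|\kappa_N|.\tag{20}$$

The first identity will give unbiasedness, and the second will control the variance.

Starting from $a_0^-=0$ and $a_{N-1}^+=0$, run the recursions

$$a_{n+1}^-=\lambda M_na_n^-+\sigma(n),\qquad a_{n-1}^+=\lambda M_n^*a_n^++z_n.\tag{21}$$

Write $\sigma_{ux}(n)[a]$ for the derivative of the matrix $\sigma_u$ in the state direction $a$. Our estimator is

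$$\begin{aligned}\widetilde g_n={}&b_u(n)^*p_{n+1}+\ell_u(n)+\frac{\varepsilon^2}h\sigma_u(n)^*P_{n+1}\sigma(n)\\&+\frac{\varepsilon^2\alpha}h\Big\{\big(\sigma_{ux}(n)[a_n^-]\big)^*p_{n+1}+\sigma_u(n)^*\big(P_{n+1}M_na_n^-+a_n^+\big)\Big\}.\end{aligned}\tag{22}$$

**Theorem 4.3 (Unbiasedness).** *For every $u$, $\mathbb E\widetilde g(u)=\nabla J(u)$.*

*Proof.* Induction in (21), using (18), gives

$$a_n^-=\sum_{j<n}\lambda^{n-j-1}\partial_jX_n,\qquad a_n^+=\sum_{j>n}\lambda^{j-n-1}\partial_jp_{n+1}.$$

We also have

$$\partial_jF_n=(\sigma_{ux}(n)[\partial_jX_n])^*p_{n+1}+\sigma_u(n)^*\partial_jp_{n+1},$$

where $\partial_np_{n+1}=P_{n+1}\sigma(n)$ and $\partial_jp_{n+1}=P_{n+1}M_n\partial_jX_n$ for $j<n$. Therefore (22) equals

$$\widetilde g_n=b_u(n)^*p_{n+1}+\ell_u(n)+\frac{\varepsilon^2}h\Big(\partial_nF_n+\alpha\sum_{j\ne n}\lambda^{|n-j|-1}\partial_jF_n\Big).\tag{23}$$

By (20), averaging over $\tau$ turns the last bracket into $\sum_j\rho(n-j)\partial_jF_n$. Formula (8) then gives $\mathbb E\widetilde g_n=\mathbb E\widehat g_n$. ∎

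### 4.4. Training Procedure

Fix $u^0\in\mathcal U_{\rm det}$ and step sizes $\gamma_k>0$. Iteration $k$ has four steps.

1. Draw a fresh sample of $(\Gamma,w,\lambda,\alpha)$.
2. Sweep forwards with parameters $u^k$ to compute $X$ and $a^-$.
3. Sweep backwards to compute $p$, $P$, $a^+$ and $\widetilde g(u^k)$.
4. With $\Pi$ denoting the projection onto $\mathcal U_{\rm det}$, set

$$u^{k+1}=\Pi\big(u^k-\gamma_k\widetilde g(u^k)\big).\tag{24}$$

The sweeps use $O(N)$ coefficient evaluations and matrix products, and they invert no matrix. Their main extra cost over (19) is propagating the $d\times d$ matrix $P_n$. As for (19), the noise can be sampled in $O(N\log N)$ operations (Davies & Harte, 1987).

The density of $\tau$ is proportional to $(1-e^{-t})(1-e^{-(N-1)t})t^{-1-2H}$. Rejection sampling from the piecewise power law $\min\{1,t\}\min\{1,(N-1)t\}t^{-1-2H}$ accepts with probability at least $(1-e^{-1})^2$.

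## 5. Convergence Analysis

We first bound the second moments of both estimators and the Hessian of $J$. The convergence rates follow from these bounds.

### 5.1. Standing Assumptions

Besides Assumption 3.1, the main theorem needs only the convexity hypothesis of Han and Xu.

**Assumption 5.1 (Strong convexity).** There is $\mu>0$ such that $\langle\nabla J(u)-\nabla J(v),u-v\rangle\ge\mu\|u-v\|^2$ for all $u,v\in\mathcal U_{\rm det}$.

Under this assumption, $J$ has a unique minimiser $u^*$ on $\mathcal U_{\rm det}$. The assumption is not used in Section 5.2 or in Corollary 5.7.

### 5.2. Gradient Estimates

**Lemma 5.2 (Second moments).** *For every $u$,*

$$\mathbb E\|\widetilde g(u)\|^2\le C_\Lambda,\qquad\mathbb E\|\widehat g(u)\|^2\le C_\Lambda\big(1+\varepsilon^2/h^2\big).$$

*Proof.* Lemmas 4.1 and 4.2 give $\|F_n\|_4+\|\partial_jF_n\|_2\le C_\Lambda$. Condition on $\tau$ in (23) and apply Minkowski's inequality. By (20) and (6),

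$$\|\widetilde g_n\|_2\le C_\Lambda\Big(1+\frac{\varepsilon^2}h(1+2|\kappa_N|)\Big)\le C_\Lambda\Big(1+\frac{2\Lambda}T\Big).$$

The last factor is absorbed into $C_\Lambda$. For (19), Hölder's inequality gives $\|\widehat g_n\|_2\le C_\Lambda(1+\varepsilon/h)$. Square these bounds, multiply by $h$ and sum over $n$. ∎

**Lemma 5.3 (Smoothness).** *For all $u,v$, we have $|D^2J(u)[v,v]|\le C_\Lambda\|v\|^2$. Hence $\nabla J$ is $C_\Lambda$-Lipschitz.*

*Proof.* By homogeneity, assume that $\sum_n|v_n|^2=N$, that is, $\|v\|^2=T$. Solve (14) with $m=0$ and $y=0$. The full second variation of $X_n$ is $Q_n+\Delta_n$, where

$$\Delta_0=0,\qquad\Delta_{n+1}=M_n\Delta_n+w_n\sigma_{uu}(n)[v_n,v_n].$$

Put $f_n=\langle p_{n+1},\sigma_{uu}(n)[v_n,v_n]\rangle$. By (16),

$$\langle p_{n+1},\Delta_{n+1}\rangle-\langle p_n,\Delta_n\rangle+h\langle\ell_x(n),\Delta_n\rangle=w_nf_n.$$

Summing over $n$ gives $D^2\mathcal L(u)[v,v]=\mathcal S+\sum_nw_nf_n$, with $\mathcal S$ as in (17). We have already shown that $\mathbb E|\mathcal S|\le C_\Lambda$.

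Since $\sigma_{uu}$ is Lipschitz, $f_n$ is locally Lipschitz in $w$, and almost everywhere

$$|\partial_jf_n|\le C|v_n|^2\big(|\partial_jp_{n+1}|+|p_{n+1}||\partial_jX_n|\big).$$

By (8), (6) and Lemmas 4.1 and 4.2, $|\mathbb E[w_nf_n]|\le(2\Lambda/N)C_\Lambda|v_n|^2$. The sum of these terms is at most $C_\Lambda$. The Lipschitz bound follows because $D^2J(u)$ is symmetric. ∎

**Remark 5.4 (On the hypotheses).** Lemmas 4.1 and 5.3 prove both parts of Assumption 5.2 of Han and Xu (2026).

Lemma 5.3 also shows that $\mu$ can be independent of depth for general nonlinear networks. Suppose that $\mathcal U$ is bounded and that $\Lambda$ stays bounded as $N$ grows. Let $G$ be the resulting uniform bound on the Hessian of the unpenalised objective. Add $\frac12(G+\mu)|u|^2$ to $\ell$, cut off smoothly outside a neighbourhood of $\mathcal U$. Assumptions 3.1 and 5.1 then hold with the same constants at every depth.

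### 5.3. Main Theorem

**Theorem 5.5 (Projected SGD convergence with explicit depth dependence).** *Let $H\in(0,1)$, $N\ge2$ and $\varepsilon>0$, and suppose that Assumptions 3.1 and 5.1 hold. Take $\gamma_k=\gamma_0/(k+1)$ with $\gamma_0\ge1/\mu$. There is $C=C(H,T,L,d,d')$ such that, for every $u^0\in\mathcal U_{\rm det}$ and $K\ge1$, the iterates (24) satisfy*

$$\mathbb E\|u^K-u^*\|^2\le\frac{\gamma_0^2\,e^{C(1+\Lambda)}}K.\tag{25}$$

*If $\widetilde g$ is replaced by the pathwise gradient $\widehat g$, then*

$$\mathbb E\|u^K-u^*\|^2\le\frac{\gamma_0^2\,e^{C(1+\Lambda)}}K\Big(1+\frac{\varepsilon^2}{h^2}\Big).\tag{26}$$

*Proof.* Given Lemma 5.2, this is the standard recursion for SGD with bounded second moments (Nemirovski et al., 2009). Let $G$ be the bound of that lemma for the estimator in use. Put $\delta_k=\mathbb E\|u^k-u^*\|^2$ and $D=\gamma_0^2G$.

Optimality of $u^*$ and Assumption 5.1 give $\langle\nabla J(u),u-u^*\rangle\ge\mu\|u-u^*\|^2$ on $\mathcal U_{\rm det}$. The projection is nonexpansive, and the estimator is unbiased given $u^k$. Hence

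$$\delta_{k+1}\le(1-2\mu\gamma_k)\delta_k+\gamma_k^2G\le\frac{k-1}{k+1}\,\delta_k+\frac D{(k+1)^2}.$$

Taking $k=0$ gives $\delta_1\le D$. If $k\ge1$ and $\delta_k\le D/k$, then

$$\delta_{k+1}\le\frac D{k+1}\Big(\frac{k-1}k+\frac1{k+1}\Big)\le\frac D{k+1}.$$

Both bounds follow by induction. ∎

**Corollary 5.6 (Rates by Hurst regime).** *Take $\gamma_0=1/\mu$ in Theorem 5.5. Then $\mu^2\,\mathbb E\|u^K-u^*\|^2$ has the following upper bounds.*

| Regime | $\Lambda$ | With $\widetilde g$ | With $\widehat g$ |
|---|---|---|---|
| $H\le1/2$, $\varepsilon=\sqrt h$ | $T$ | $C/K$ | $CN/K$ |
| $H>1/2$, $\varepsilon=h^H$ | $T^{2H}$ | $C/K$ | $CN^{2-2H}/K$ |
| $H>1/2$, $\varepsilon=\sqrt h$ | $TN^{2H-1}$ | $e^{CN^{2H-1}}/K$ | $e^{CN^{2H-1}}/K$ |

*Proof.* Substitute $h=T/N$ in (3), (25) and (26). In the last row, the factor $1+N/T$ is absorbed by the exponential. ∎

For nonconvex objectives, let $G=C_\Lambda$ bound both $\mathbb E\|\widetilde g\|^2$ and the Hessian of $J$. For $u\in\mathcal U_{\rm det}$, let $u^\sharp$ minimise the $G$-strongly convex function $v\mapsto J(v)+G\|v-u\|^2$ over $\mathcal U_{\rm det}$. We measure stationarity by $\mathcal R(u)=2G\|u-u^\sharp\|$, the norm of the gradient of the Moreau envelope. Without constraints, $\nabla J(u^\sharp)=2G(u-u^\sharp)$, so $\|\nabla J(u)\|\le\frac32\mathcal R(u)$.

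**Corollary 5.7 (Nonconvex rate).** *Suppose that Assumption 3.1 holds and that $J_*:=\inf_{\mathcal U_{\rm det}}J>-\infty$. With the constant step $\gamma=K^{-1/2}$, the iterates (24) satisfy*

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\mathcal R(u^k)^2\le\frac{2\big(J(u^0)-J_*+G^2\big)}{\sqrt K}.$$

*For $\varepsilon=h^{\bar H}$, the constant $G$ is independent of $N$.*

*Proof.* We follow Davis and Drusvyatskiy (2019). Let $\varphi(u)=J(u^\sharp)+G\|u^\sharp-u\|^2$. Strong convexity of the function minimised by $u^\sharp$ gives $J(u)\ge J(u^\sharp)+\frac32G\|u^\sharp-u\|^2$. Combining this with Lemma 5.3,

$$\langle\nabla J(u),u^\sharp-u\rangle\le J(u^\sharp)-J(u)+\tfrac12G\|u^\sharp-u\|^2\le-G\|u^\sharp-u\|^2.$$

Use $(u^k)^\sharp$ as a competitor in the minimum defining $\varphi(u^{k+1})$. Since $\Pi$ is nonexpansive,

$$\begin{aligned}\mathbb E\varphi(u^{k+1})&\le\mathbb E\big[J((u^k)^\sharp)+G\|(u^k)^\sharp-u^k+\gamma\widetilde g(u^k)\|^2\big]\\&\le\mathbb E\varphi(u^k)-\tfrac\gamma2\,\mathbb E\mathcal R(u^k)^2+G^2\gamma^2.\end{aligned}$$

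Sum over $k$ and use $J_*\le\varphi\le J$. ∎

## 6. Lower Bounds

We show that, for large $K$, every entry in Corollary 5.6 is sharp up to the value of $C$. The examples have $d=d'=1$, $x_0=0$ and $\mathcal U=[-1,1]$. They satisfy Assumptions 3.1 and 5.1 with an absolute constant $L$ and with $\mu=1$. Fix a smooth, compactly supported function $\chi$ with $\chi(t)=t$ for $|t|\le3$.

We use the methods of Le Cam and Assouad (Tsybakov, 2009) through one inequality. Suppose that two laws $\mathbb P_\pm$ have relative entropy at most $1/2$. For any points $y_\pm$ in a Hilbert space and any randomised estimator $\bar y$,

$$\tfrac12\big(\mathbb E_+\|\bar y-y_+\|^2+\mathbb E_-\|\bar y-y_-\|^2\big)\ge\tfrac18\|y_+-y_-\|^2.\tag{27}$$

Indeed, the two squared errors sum to at least $\frac12\|y_+-y_-\|^2$, and Pinsker's inequality gives $\int\min\{d\mathbb P_+,d\mathbb P_-\}\ge1/2$.

### 6.1. Methods Based on Pathwise Gradients

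A *pathwise gradient method* chooses $K$ points of $\mathcal U_{\rm det}$ adaptively. At each point it observes only $\widehat g$, computed on a fresh trajectory, and it then outputs an estimate $\bar u$. This class includes the scheme of Han and Xu with any step sizes, averaging, momentum or preconditioning. It also includes batches, with $K$ counting trajectories.

**Theorem 6.1 (Depth penalty of pathwise gradients).** *For every $H,N,\varepsilon,K$ and every pathwise gradient method, there is a problem of the above type on which*

$$\mathbb E\|\bar u-u^*\|^2\ge c\min\Big\{1,\frac{\varepsilon^2}{h^2K}\Big\}.$$

*Proof.* Let $0<\delta\le1$ and $\vartheta\in\{-\delta,\delta\}^N$. Take

$$b=0,\qquad\sigma=\chi(u),\qquad\Phi(x)=x,\qquad\ell(n,x,u)=\tfrac12\chi(u-\vartheta_n)^2.$$

On $\mathcal U_{\rm det}$ we have $J(u)=\frac12\|u-\vartheta\|^2$ and $\widehat g(u)=u-\vartheta+w/h$. Thus $u^*=\vartheta$, and $\bar u$ is a randomised function of $K$ independent samples from $\mathcal N(\vartheta,\varepsilon^2h^{-2}\Sigma)$.

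Changing the sign of $\vartheta_n$ gives relative entropy $2K\delta^2h^2\varepsilon^{-2}(\Sigma^{-1})_{nn}$. By (7), this is at most $1/2$ when $\delta^2=\min\{1,c\varepsilon^2/(h^2K)\}$ with $c$ small enough. Apply (27) to coordinate $n$ and average over $\vartheta$. The average of $\mathbb E|\bar u_n-\vartheta_n|^2$ is at least $\delta^2/2$. Hence the average of $\mathbb E\|\bar u-\vartheta\|^2$ is at least $T\delta^2/2$. ∎

Consequently, for $\varepsilon=h^{\bar H}$, pathwise gradient methods need order $N^{2-2\bar H}/\delta$ trajectories to guarantee a small mean square error $\delta$. The method (24) needs $O(1/\delta)$.

### 6.2. Arbitrary Training Methods

The next bound allows full knowledge of the network and unlimited computation. Only the number of data samples is limited to $K$, as it is in (24).

**Theorem 6.2 (Optimality of the dependence on $\Lambda$ and $K$).** *Let $H\in(0,1)$, $N\ge2$ and $\varepsilon\le\sqrt h$. There is a family of problems of the above type, indexed by $\vartheta$ and differing only in the law of $\Gamma$, such that*

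$$\liminf_{K\to\infty}\ K\,\inf_{\bar u}\sup_\vartheta\mathbb E_\vartheta\|\bar u-u_\vartheta^*\|^2\ge c\,e^{c\Lambda}.$$

*The infimum is over all randomised functions of $K$ independent data samples.*

*Proof.* Let $\Gamma\in\{-1,1\}$ have mean $\vartheta$. Take $b=u$, $\Phi(x,\Gamma)=\Gamma x$ and $\ell=\chi(u)^2$. Take $\sigma=0$ if $H\le1/2$, and $\sigma=\sin x$ if $H>1/2$. On $\mathcal U_{\rm det}$,

$$J_\vartheta(u)=\|u\|^2+\vartheta\Psi(u),\qquad\Psi(u):=\mathbb EX_N.$$

By Lemma 5.3, $\Psi$ has a bounded Hessian. We restrict $\vartheta$ to an interval around zero, depending on $N$ and $\varepsilon$, on which $J_\vartheta$ is $1$-strongly convex. The implicit function theorem, applied to $2u+\vartheta\nabla\Psi(u)=0$, gives

$$u_\vartheta^*=-\tfrac\vartheta2\nabla\Psi(0)+o(\vartheta).$$

Compare the parameters $\pm\vartheta$ with $\vartheta=1/(4\sqrt K)$. The relative entropy of the $K$ samples is $K\vartheta\log\frac{1+\vartheta}{1-\vartheta}\le1/6$. By (27), the lower limit in the statement is at least $\|\nabla\Psi(0)\|^2/128$.

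If $H\le1/2$, then $\|\nabla\Psi(0)\|^2=T$ and $\Lambda\le T$, which proves the claim.

Now let $H>1/2$. At $u=0$ the state is identically zero, so

$$\nabla\Psi(0)_n=\mathbb E\prod_{i=n+1}^{N-1}(1+w_i).$$

By Isserlis' formula, this is a sum over all collections of disjoint pairs of indices, in which a pair $\{i,i'\}$ contributes the factor $\varepsilon^2\rho(i-i')$. By (5), each such factor is at least $H(2H-1)\varepsilon^2N^{2H-2}>0$.

Suppose that $n\le N/2-1$, so that the product has $m\ge N/2$ factors. For $j\le N/8$, the number of collections of $j$ pairs is

$$\frac{m!}{(m-2j)!\,2^jj!}\ge\frac{(m/2)^{2j}}{2^jj!}\ge\frac{(N^2/32)^j}{j!}.$$

Hence $\nabla\Psi(0)_n\ge(c_1\Lambda)^j/j!$, where $c_1=H(2H-1)/32$. Choose $j=\lfloor c_2\Lambda\rfloor$ with $c_2=\min\{c_1/2,1/(8T)\}$. This choice is allowed because $\Lambda\le TN$. Since $c_1\Lambda\ge2j$, we get $\nabla\Psi(0)_n\ge2^j\ge2^{c_2\Lambda-1}$.

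There are $\lfloor N/2\rfloor\ge N/3$ such indices $n$. Therefore $\|\nabla\Psi(0)\|^2\ge(T/12)\,4^{c_2\Lambda}$. ∎

## 7. Conclusions

The quantity $\Lambda=\varepsilon^2N^{2\max\{H,1/2\}}$ governs the training of fractional stochastic neural networks. When it stays bounded, the adjoint moments and the smoothness of the objective are uniform in depth. One trajectory per iteration then gives the optimal rate $1/K$, even with a fully trainable diffusion. For the variance preserving model, a depth uniform rate over the whole class is possible exactly when $H\le1/2$. For $H>1/2$, it is restored by using the amplitude $h^H$.

As in Han and Xu (2026), the results concern a scalar driver and the minimiser of the finite network. The new gradient requires second derivatives, and its constants may depend on the width. We have not tested it numerically.
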